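# Limits of Time-varying Granger Causality Graph Recovery during and after Explosive Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying Granger causality graphs are often used to study bubbles and crises, but their theory assumes that the series stay of moderate size. We ask what can be learned when the coefficients of a Gaussian vector autoregression, observed at $n$ times, pass smoothly through an unstable region. For $m$ bounded derivatives and bounded in-degree, we show that the critical amplitude of the series is $n^m$, up to logarithmic factors. Below it, a short-window estimator finds all edges of a fixed strength and no false edge. Above it, no method does so in the worst case. We then locate the times at which the graph is lost, in fixed dimension, for a smooth path with spectral radius $\rho>0$. Suppose that $\int_v^u\log\rho>0$ for some $v<u$ and that the leading mode at $u$ is nondegenerate. After a superpolynomially small random perturbation of the path, the data are exponentially close in total variation to those of a smooth model with any prescribed graph near $u$. These times extend beyond the return of stability. If $\rho=1$ only finitely often, the graph is recoverable at all but finitely many of the times for which no such $v$ exists.

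*Keywords:* Time-varying Granger causality; Explosive autoregression; Identifiability; Minimax lower bound

## 1. Introduction

Granger causality [2] turns a multivariate time series into a directed graph, with an edge wherever the past of one series helps to predict another [3]. When the system evolves, the graph depends on time, and it is estimated by pooling neighbouring observations [4–6]. Gao and Yang [1] developed this approach for vector autoregressive (VAR) models of higher order, using a kernel reweighted group Lasso, and compared the graphs of calm and crisis periods in a stock market.

Their work raises a question about instability. Their consistency theorem assumes smooth coefficients and bounded variances. Their simulations interpolate linearly between random coefficient matrices, and such a path can be unstable even when both ends are stable. One of the dates they study is the burst of the dot-com bubble, an episode in which prices have been modelled as explosive [7]. *Can the time-varying graph still be recovered when the system passes through an explosive episode?*

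For constant coefficients the answer is reassuring. Least squares remains consistent for regular explosive systems, and it is exponentially accurate when all roots are explosive [8–10]. We show that time variation reverses this, for two reasons. Firstly, a large trajectory is dominated by one mode, and a smooth coefficient on each series' own past can reproduce that mode without any edge. Secondly, the graph can then be read only from the innovations, and tiny fluctuations of the coefficients, multiplied by a large trajectory, conceal them.

Our contributions are the following. All concern Gaussian innovations.

- We give an estimator for high-dimensional systems with bounded in-degree and $m$ bounded derivatives. It needs no stability or incoherence condition. It recovers edges of fixed strength wherever the series are below a constant times $(n/\log(dn))^m$, where $d$ is the dimension (Theorem 1).
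- We prove that the exponent $m$ is optimal. With three series and amplitudes of larger order than $n^m\sqrt{\log n}$, an edge of fixed strength can be undetectable (Theorem 2).
- In fixed dimension, we show that an explosive episode with a nondegenerate leading mode erases the whole graph, for arbitrarily small perturbations of any given smooth path with nonzero spectral radius (Theorem 3). We identify the affected times by an explicit integral (Corollary 1). They include times at which the system is stable again.

Section 2 discusses earlier work. Section 3 presents the model, the estimator and its consistency. Section 4 proves the impossibility results and works out an example. Section 5 concludes.

## 2. Related work

Kernel methods for time-varying Granger graphs were introduced for VAR(1) models by Song et al. [4] and extended to lag groups in [1]. Ding et al. [5] and Chen et al. [6] gave high-dimensional theory for stable, locally stationary models. Minimax rates for stable scalar models are due to Moulines et al. [11]. Closer to instability, Bykhovskaya and Phillips [12] studied scalar coefficients that vary within $O(1/n)$ of unity, and Andrews and Li [13] allowed a scalar coefficient to move between stationary values and unity.

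Explosive models with constant coefficients have a long history [8–10]. Least squares can fail when an explosive root has several eigenvectors [10,14]. For noiseless linear systems, Stanhope et al. [15] showed that a trajectory confined to a proper invariant subspace does not determine the coefficients. This is the closest precursor of the mechanism in Theorem 3.

We borrow several tools. The proof of Theorem 1 follows the small-ball strategy of Simchowitz et al. [16] and uses the self-normalized inequality of [17]. The bound on slowly varying products goes back to Desoer [18]. Adiabatic expansions, and the integral that measures accumulated growth, come from the theory of delayed bifurcations [19,20].

Our results differ from this literature in three respects.

- The coefficients may leave the stable region by a fixed amount for a fixed fraction of the sample, which [4–6,11–13] do not cover.
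- The failure we prove applies to every method, and it occurs for simple roots. The failure in [10,14] concerns least squares and repeated roots.
- In contrast to [15], the innovations excite every direction at every step. The main task is to show when this excitation can be used and when it can be hidden.

## 3. Proposed method

### 3.1. Time-varying Granger causality graph

A *path* is a function $A=(A^1,\dots,A^p):[0,1]\to\mathbb R^{d\times dp}$, with $d\ge2$. We observe

$$
Y(t)=A(t/n)X(t)+\epsilon(t),\qquad t=1,\dots,n, \tag{1}
$$

where $X(t)$ stacks $Y(t-1),\dots,Y(t-p)$, the $\epsilon(t)$ are independent $N(0,I_d)$, and $Y(t)=0$ for $t\le0$.

The row $A_i$ consists of the groups $\alpha_i^j=(a^1_{ij},\dots,a^p_{ij})$. We call $\alpha_i^i$ an *own group* and the others *cross groups*. As in [1], the graph $G(u)$ contains $j\to i$, for $j\ne i$, exactly when $\alpha_i^j(u)\neq0$. The *strength* of the edge is the Euclidean norm $|\alpha_i^j(u)|$.

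In companion form, $X(t+1)=F(t/n)X(t)+J\epsilon(t)$ with $J=(I_d,0,\dots,0)^T$. We write $\rho(u)$ for the spectral radius of $F(u)$, and $\|\cdot\|$ for the operator norm.

### 3.2. Structural learning without stability

#### 3.2.1. Problem statement

Let $m\ge1$ and $\|A\|_{C^m}=\max_{l\le m}\sup_u\|A^{(l)}(u)\|$. The class $\mathcal H(m,L,s)$ consists of the $C^m$ paths with $\|A\|_{C^m}\le L$ that have, at each time, at most $s$ nonzero groups in each row. The smoothness assumption of [1], read in rescaled time, corresponds to $m=2$.

A smoothly appearing edge starts with arbitrarily small strength, so we use the following target.

**Definition 1.** A graph is *$\beta$-correct at $u$* if it is contained in $G(u)$ and contains every edge of $G(u)$ of strength at least $\beta$.

#### 3.2.2. Short-window subset method

For each $t^*$, fix a window $\mathcal W(t^*)$ of $N$ consecutive times in $\{p+1,\dots,n\}$ that contains $t^*$. Put

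$$
z_t=\frac{t-t^*}{N},\qquad M(t^*)=\max_{t\in\mathcal W(t^*)}\|X(t)\|_\infty .
$$

For row vectors $\theta=(\theta_0,\dots,\theta_{m-1})$ of length $dp$, let $\theta(z)=\sum_l\theta_lz^l$. We solve

$$
\min_\theta\sum_{t\in\mathcal W(t^*)}\big(Y_i(t)-\theta(z_t)X(t)\big)^2 \tag{2}
$$

over those $\theta$ that involve at most $s$ series. This takes at most $d^s$ least squares fits.

> **Algorithm 1.** Graph estimation with abstention.
>
> **Require:** data, $m$, $s$, window length $N$, amplitude bound $M$, threshold $\tau$.
>
> For $t^*=p+1,\dots,n$:
> 1. If $M(t^*)>M$, abstain.
> 2. Otherwise, for each $i$, solve (2) and set $\hat A_i(t^*)=\hat\theta_0$.
> 3. Report $j\to i$, $j\ne i$, when group $j$ of $\hat A_i(t^*)$ has norm greater than $\tau$.

#### 3.2.3. Consistency of the algorithm

**Theorem 1.** *Let $A\in\mathcal H(m,L,s)$, $M\ge1$, $\delta\in(0,1)$ and $\ell=\log(dnM/\delta)$. There are constants $C,C',c>0$, depending only on $m,L,s,p$, with the following properties.*

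*If $C\ell\le N\le n-p$, then with probability at least $1-\delta$,*

$$
|\hat A_i(t^*)-A_i(t^*/n)|\le C\Big(\sqrt{\ell/N}+M(N/n)^m\Big) \tag{3}
$$

*for all $i$ and all $t^*$ with $M(t^*)\le M$.*

*In particular, let $\beta\le1$, $\tau=\beta/2$, $N=\lceil C'\ell/\beta^2\rceil$ and $M\le c\beta^{2m+1}(n/\ell)^m$. Then, with probability at least $1-\delta$, every graph reported by Algorithm 1 is $\beta$-correct.*

**Proof.** Write $\mathcal X\theta=(\theta(z_t)X(t))_{t\in\mathcal W(t^*)}$. Call $\theta$ sparse if it involves at most $2s$ series. For a given set of series, it then has at most $q=2smp$ free coordinates.

*Approximation.* Let $\theta^0(z_t)$ be the Taylor polynomial of $A_i$ of degree $m-1$ at $t^*/n$, evaluated at $t/n$. A group that appears in $\theta^0$ is nonzero in a punctured neighbourhood of $t^*/n$. Hence $\theta^0$ involves at most $s$ series. At each time the Taylor remainder has at most $2sp$ nonzero entries and norm at most $L(N/n)^m$. When $M(t^*)\le M$, the response vector is therefore

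$$
\mathcal X\theta^0+b+e,\qquad |b|\le C\sqrt N\,M(N/n)^m,
$$

where $e=(\epsilon_i(t))_{t\in\mathcal W(t^*)}$.

*Excitation.* Stack all observations into a vector $y$. Model (1) reads $\mathcal Ly=\epsilon$ with $\|\mathcal L\|\le1+pL$, so $\operatorname{Cov}(y)\succeq(1+pL)^{-2}I$.

For a fixed unit vector $\theta$, we have $\mathcal X\theta=\mathcal Vy$ with $\mathcal V$ deterministic. The eigenvalues $\mu_k$ of $\mathcal V\mathcal V^T$ satisfy

$$
\mu_k\le mp,\qquad \sum_k\mu_k=\sum_t|\theta(z_t)|^2\ge cN .
$$

The last inequality holds for $N$ above a constant, by equivalence of norms on polynomials of degree less than $m$.

The variable $|\mathcal X\theta|^2$ stochastically dominates $(1+pL)^{-2}\sum_k\mu_kZ_k^2$, with independent standard normal $Z_k$. Since $\mathbb Ee^{-xZ_k^2}\le e^{-x/2}$ for $0\le x\le1$, Chernoff's bound gives

$$
\mathbb P\big(|\mathcal X\theta|\le2c_1\sqrt N\big)\le e^{-c_2N}.
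$$

When $M(t^*)\le M$, the map $\mathcal X$ has norm at most $M\sqrt{qN}$ on each set of at most $2s$ series. Take a net of mesh $c_1/(M\sqrt q)$ in the corresponding unit sphere. It has at most $(CM)^q$ points. A union bound over the nets, the sets of series and $t^*$ shows that, with probability at least $1-\delta/2$,

$$
|\mathcal X\theta|\ge c_1\sqrt N\,|\theta|\quad\text{for all sparse }\theta,\text{ whenever }M(t^*)\le M. \tag{4}
$$

*Noise.* By [17, Theorem 1], if the vectors $x_t$ are predictable and the $e_t$ are conditionally standard normal, then with probability at least $1-\delta'$,

$$
\Big|\Big(I+\sum x_tx_t^T\Big)^{-1/2}\sum x_te_t\Big|^2\le\log\det\Big(I+\sum x_tx_t^T\Big)+2\log\frac1{\delta'} .
$$

When $M(t^*)\le M$, the determinant is at most $(1+NM^2)^q$. Apply the inequality to each $i$, $t^*$ and set of series, and use (4). With a further failure probability $\delta/2$, we get $|e^T\mathcal X\theta|\le C\sqrt\ell\,|\mathcal X\theta|$ for all sparse $\theta$.

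*Conclusion.* The difference $\theta=\hat\theta-\theta^0$ is sparse, and optimality in (2) gives $|\mathcal X\theta|^2\le2(b+e)^T\mathcal X\theta$. Thus $|\mathcal X\theta|\le2|b|+C\sqrt\ell$, and (4) yields (3).

For $C'$ large and $c$ small, the stated choices make each term of (3) smaller than $\beta/4$. Since $M\ge1$, they also force $N\le n-p$. □

## 4. Limits of recovery

We compare the laws of the data under two random paths. A random path is always independent of the innovations. If the two laws have total variation distance $\varepsilon$, every test has error probability at least $(1-\varepsilon)/2$ for some realization of one of the paths.

The model uses a path only at the points $t/n$. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Prescribed values $e(t)$ are interpolated by

$$
e_n(u)=\sum_te(t)\psi(nu-t),\qquad \|e_n\|_{C^m}\le Cn^m\max_t\|e(t)\|. \tag{5}
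$$

### 4.1. Case 1: Polynomial growth

**Theorem 2.** *Fix $m,p\ge1$, $d\ge3$, $s\ge2$ and $L\ge2$. There is $\beta>0$ such that, whenever $M_n/(n^m\sqrt{\log n})\to\infty$, there are for all large $n$ two random paths in $\mathcal H(m,L,s)$ with these properties.*

1. *The first never has the edge $2\to3$. The second has it with strength $\beta$ throughout $[0.4,0.6]$.*
2. *Both satisfy $\sup_u\rho(u)\le1+O(\log n/n)$. Under both, $\max_{j,t}|Y_j(t)|\le M_n$ with probability tending to one.*
3. *The total variation distance between the two laws of the data tends to zero.*

**Proof.** We may assume $M_n\le n^{m+1}$. Write

$$
M_n=\gamma^3n^m\sqrt{\log n},\qquad R=M_n/\gamma,\qquad \eta=\gamma/R,
$$

so that $\gamma\to\infty$ and $R/n\to\infty$. Only the lag-one coefficients $a_{11},a_{21},a_{31},a_{32}$ will be nonzero.

*The large series.* Let $\phi\ge0$ be smooth, supported in $[\frac18,\frac14]$, with integral one. Set $a_{11}(u)=\exp(k\phi(u)/n)$ and $t_0=\lceil n/4\rceil$.

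The variance of $Y_1(t_0)$ is continuous in $k$. It equals $t_0$ at $k=0$ and is at least $e^k$ for large $n$. Choose $k=O(\log n)$ so that it equals $R^2$. Then $Z=Y_1(t_0)/R$ is standard normal.

Doob's inequality gives $\max_t|Y_1(t)|=O_P(R)$. After $t_0$ the series is a random walk, so

$$
\max_{t\ge t_0}|Y_1(t)-RZ|=O_P(\sqrt n). \tag{6}
$$

*The two hypotheses.* Choose a smooth $b$ supported in $(\frac13,\frac23)$, equal to some $\beta>0$ on $[0.4,0.6]$, with $\|b\|_{C^m}\le\frac12$. Under hypothesis $h\in\{0,1\}$, set $a_{32}=hb$. For $n/3\le t\le2n/3$, define

$$
\Omega_t=\begin{pmatrix}1&0\\ b(t/n)&1\end{pmatrix},\qquad \Theta_t=\Omega_t\Omega_t^T-I .
$$

Draw $\vartheta$ uniformly from $[0,1]$. Given $\vartheta$, draw independent vectors

$$
\xi(t)\sim N(0,C_t),\qquad C_t=\Omega_t^{-h}(I+\vartheta\Theta_t)(\Omega_t^{-h})^T .
$$

The eigenvalues of $C_t$ lie between two positive absolute constants. Set

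$$
a_{21}((t-1)/n)=\eta\xi_1(t),\qquad a_{31}(t/n)=\eta\xi_2(t).
$$

Let these two coefficients vanish at all other grid points, and interpolate by (5).

With probability tending to one, $\max_t|\xi(t)|\le C\sqrt{\log n}$. On this event $a_{21}$ and $a_{31}$ have $C^m$ norm $O(1/\gamma)$, so the path lies in $\mathcal H(m,L,s)$. We condition on this event at the end, which changes each law by $o(1)$. Property 1 is immediate. Property 2 follows from $\rho=a_{11}$ and $R=o(M_n)$.

*Comparison.* The law of the series $Y_1$ does not depend on $h$ or $\vartheta$. Given $Y_1$ and $\vartheta$, the pairs $(Y_2(t-1),Y_3(t))$, $n/3\le t\le2n/3$, are independent centred Gaussian vectors with covariances

$$
\Omega_t^h(\eta^2D_tC_tD_t+I)(\Omega_t^h)^T,\qquad D_t=\operatorname{diag}(Y_1(t-2),Y_1(t-1)).
$$

All remaining observations are independent standard normal under both hypotheses.

Replace $D_t$ by $RZ\,I$. By (6), this changes each covariance by a relative amount $O_P(\sqrt n/R)$, uniformly in $t$ and $\vartheta$. The total conditional Kullback–Leibler divergence is $O_P(n^2/R^2)$, which tends to zero.

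After the replacement, with $\zeta=\gamma Z$, the covariances are exactly

$$
(1+\zeta^2)I+(h+\vartheta\zeta^2)\Theta_t .
$$

Changing $h$ from 0 to 1 now only shifts the uniform variable $\vartheta$ by $\zeta^{-2}$. The conditional total variation distance is at most $\min(1,\zeta^{-2})$, which tends to zero in probability. Averaging over $Y_1$ proves property 3. □

Theorems 1 and 2 place the critical amplitude at $n^m$, up to logarithmic factors.

The weak edges out of node 1 are not essential when $p\ge2$ and $L\ge4$. Add 1 to $a^1_{21}$ and $a^1_{31}$, and set $a^2_{31}=-hb$. This adds $Y_1(t-1)$ to both $Y_2(t)$ and $Y_3(t)$ under either hypothesis, and so preserves the distance between the laws.

### 4.2. Case 2: Exponential growth

Theorem 2 uses a specially designed system. We now start from a given path $A$, with $d$ and $p$ fixed, and define its *accumulated growth*

$$
g(u)=\max_{0\le v\le u}\int_v^u\log\rho(w)\,dw . \tag{7}
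$$

We use two assumptions.

**A1.** The path $A$ is $C^\infty$, and $\rho>0$ on $[0,1]$.

**A2** (at a time $u$)**.** The eigenvalues of $F(u)$ of largest modulus consist of one simple real eigenvalue $\lambda$ or, if $p\ge2$, of one simple nonreal pair $\lambda,\bar\lambda$. The eigenvector for $\lambda$ has no zero coordinate.

A2 says that one mode leads and that every series takes part in it. It is an open condition. By the Perron–Frobenius theorem, it holds whenever $F(u)$ is nonnegative and primitive. The second lag is what allows a series to reproduce an oscillating mode from its own past.

**Theorem 3.** *Assume A1 and fix $m\ge1$. Let $\mathcal I\subset(0,1)$ be a compact interval, or a single point, on which $g>0$ and A2 holds. There is $\beta_0>0$ with the following property.*

*Let $B$ be any $C^\infty$ path with $\sup_u\|B(u)\|\le\beta_0$. If $\mathcal I$ is a point, no bound on $B$ is needed. Then there are a $C^\infty$ path $A^*$, an open interval $\mathcal I'\supset\mathcal I$, constants $c,C>0$ and, for all large $n$, random paths $A_n^0,A_n^1$ such that:*

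1. *$\|A^0_n-A\|_{C^m}\le e^{-\sqrt n/2}$ and $\|A_n^1-A^*\|_{C^m}\le C/n$ for every realization;*
2. *on $\mathcal I'$, the cross groups of $A_n^0$ are those of $A$, and the cross groups of $A_n^1$ are those of $B$;*
3. *the two laws of the complete sample are within $e^{-cn}$ in total variation.*

Taking $B=0$ shows that the data are compatible with having no edge at any time in $\mathcal I$. Taking $\mathcal I$ to be a point shows that they are locally compatible with every graph and every choice of edge strengths. The derivatives of $A^*$ depend on $A$, $B$ and $\mathcal I$, but not on $n$.

The proof needs two lemmas. Throughout, $\eta=e^{-\sqrt n}$.

**Lemma 1.** *Let $F$ be continuous with $\rho>0$, and suppose $\max_t\|F_n(t)-F(t/n)\|\to0$. For each $\nu>0$ there is $C$ such that, for large $n$ and all $t'\le t$,*

$$
\|F_n(t-1)\cdots F_n(t')\|\le C\exp\Big\{n\int_{t'/n}^{t/n}\log\rho+\nu(t-t')\Big\}.
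$$

**Proof.** For each $u$ there is a vector norm in which $F(u)$ has norm less than $\rho(u)e^{\nu/3}$. In that norm, for $t/n$ near $u$ and $n$ large, $F_n(t)$ has norm at most $\exp\{n\int_{t/n}^{(t+1)/n}\log\rho+\nu\}$. Cover $[0,1]$ by finitely many such intervals. Each change of norm costs a constant factor. □

The matching lower bound can fail for $A$ itself, for instance when decoupled blocks take turns in leading. A negligible perturbation restores it.

**Lemma 2.** *Assume A1, and let $u\in(0,1)$ satisfy $g(u)>0$. Let $\nu>0$ and $t_1=\lceil nu\rceil$. For large $n$, one can change a bounded number of the matrices $A(t/n)$, $t<t_1$, deterministically and by at most $\eta$ each, so that*

$$
\|\operatorname{Cov}X(t_1)\|^{1/2}\ge e^{n(g(u)-\nu)} .
$$

**Proof.** Fix $w$, and split $x=(x_1,x_2)$ along the invariant subspaces of $F(w)$ belonging to the eigenvalues of modulus $\rho(w)$ and to the others. In suitable norms, every matrix close to $F(w)$ preserves the cone $|x_2|\le|x_1|$. Within that cone it multiplies $|x_1|$ by at least $\rho(w)e^{-\nu/4}$.

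Let $v$ attain the maximum in (7). By compactness, $[v,u]$ splits into finitely many intervals $\mathcal J$ with the following property. The product $\Phi$ of the matrices $F(t/n)$ over the grid times in $\mathcal J$, with the first $p$ omitted, satisfies

$$
\|\Phi\|\ge c\exp\Big\{n\int_{\mathcal J}(\log\rho-\nu/2)\Big\}.
$$

We use only times $t\ge2$, for which $\sigma_t=\|\operatorname{Cov}X(t)\|^{1/2}\ge1$.

Treat the intervals in order. Let $t$ be the first grid time in $\mathcal J$, and $t'$ the first grid time after it. Let $x$ be a leading unit eigenvector of $\operatorname{Cov}X(t)$, and $f$ a leading right singular vector of $\Phi$. Choose $z\in\mathbb R^{dp}$ whose $p$ blocks are unit vectors and which satisfies $f^Tz\ge1$.

There are matrices $E_1,\dots,E_p$ of bounded norm such that

$$
\varphi(\theta)=\big(F(\tfrac{t+p-1}n)+\theta JE_p\big)\cdots\big(F(\tfrac tn)+\theta JE_1\big)x
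$$

satisfies $\varphi(1)=z$. Indeed, at each step the current vector has norm between 1 and $\sqrt{p+1}$, so a bounded rank-one change makes the new block any prescribed unit vector.

The polynomial $f^T\varphi(\theta)$ has degree at most $p$ and is at least 1 at $\theta=1$. By Lagrange interpolation, some $\theta$ with $|\theta|\max_k\|E_k\|\le\eta$ has $|f^T\varphi(\theta)|\ge c\eta^p$. Make the changes $\theta E_k$. New innovations only increase the covariance, so

$$
\sigma_{t'}\ge|\Phi\varphi(\theta)|\,\sigma_t\ge c\eta^p\|\Phi\|\,\sigma_t .
$$

Multiply these inequalities. The bounded number of factors $c\eta^p$ contributes only $e^{-o(n)}$. □

**Proof of Theorem 3.**

*Step 1: the limiting alternative.* Choose $K=[u_-,u_+]\subset(0,1)$, containing $\mathcal I$ in its interior, on which $g>0$ and A2 hold. Since $g$ is positive on $K$,

$$
g(u)-g(u')=\int_{u'}^u\log\rho\qquad(u',u\in K). \tag{8}
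$$

Let $V(u)$ be the real invariant subspace of the leading eigenvalues. Its dimension $r\in\{1,2\}$ is constant on $K$. There is a smooth basis $T(u)$, whose first $r$ vectors span $V(u)$, such that

$$
T^{-1}FT=\operatorname{diag}(P,Q),\qquad P/\rho\text{ is orthogonal},\qquad\|Q\|\le\kappa_0\rho,
$$

with $\kappa_0<1$. For the last property, take $\kappa_0\rho$ above the moduli of the other eigenvalues and use the norm $(\sum_{k\ge0}(\kappa_0\rho)^{-2k}|Q^kx|^2)^{1/2}$ on the second block. Fix $\kappa\in(\kappa_0,1)$, and put

$$
\nu=\tfrac1{10}\min\Big\{\min_Kg,\ \tfrac12(\min\mathcal I-u_-)\log(1/\kappa)\Big\}.
$$

Let $\pi_i$ extract the first $r$ own lags, so that $\pi_iX(t)=(Y_i(t-1),\dots,Y_i(t-r))^T$. The eigenvector for $\lambda$ has the form $(\lambda^{p-1}\omega,\dots,\omega)$ with every $\omega_i\ne0$. Hence $\pi_i$ is invertible on $V(u)$. For $r=2$, this holds because $z\lambda$ and $z$ cannot both be purely imaginary unless $z=0$.

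For an $r$-dimensional subspace $V$ near $V(u)$, let $R_i(V):\mathbb R^r\to V$ be the inverse of $\pi_i$ on $V$. Define a matrix $\Delta(u,V)$ by its rows

$$
\Delta_i(u,V)=\chi(u)\big(B_i(u)-A_i(u)\big)\big(I-R_i(V)\pi_i\big). \tag{9}
$$

Here $\chi$ is a smooth cutoff with values in $[0,1]$. It equals one on an open interval $\mathcal I'\supset\mathcal I$ and is supported in $(u_1,u_2)$, where $\frac12(u_-+\min\mathcal I)\le u_1<u_2<u_+$.

Two properties of (9) drive the proof. The matrix $\Delta(u,V)$ annihilates $V$. Its cross groups are those of $\chi(B-A)$, whatever $V$ is.

Set $A^*(u)=A(u)+\Delta(u,V(u))$, with companion matrix $F^*$ and spectral radius $\rho^*$. Since $F^*=F$ on $V(u)$, we have $\rho^*\ge\rho$. We can arrange that

$$
\int_{u_1}^{u_2}\log(\rho^*/\rho)\le\nu. \tag{10}
$$

The integrand has a bound independent of $\chi$. The part outside $\mathcal I$ is therefore at most $\nu/2$ once $[u_1,u_2]$ is close enough to $\mathcal I$. This settles the case of a point.

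On $\mathcal I$, first take $B=0$. Then $A_i^*=A_iR_i\pi_i$ is a scalar autoregression of order $r$. It agrees with $A_i$ on the leading eigenvector, so its roots are exactly the leading eigenvalues. Thus $\rho^*=\rho$. By continuity, $\mathcal I$ contributes at most $\nu/2$ whenever $\sup\|B\|\le\beta_0$, for a suitable $\beta_0$.

*Step 2: the random paths.* Put $t_-=\lceil nu_-\rceil$, $t_1=\lceil nu_1\rceil$ and $t_2=\lfloor nu_2\rfloor$. Obtain grid values $A^0(t)$ from $A(t/n)$ in two operations.

- Make the changes of Lemma 2 for $u_1$ and $\nu$.
- For $t_1\le t\le t_2$, add $\eta\,\xi_i(t)^T\pi_i$ to row $i$, where the $\xi_i(t)$ are independent $N(0,I_r)$.

We condition on $\max_{i,t}|\xi_i(t)|\le n$. All estimates below are uniform on this event. Let $F^0(t)$ be the companion matrix of $A^0(t)$, and define

$$
V_{t_-}=V(t_-/n),\qquad V_{t+1}=F^0(t)V_t,\qquad A^1(t)=A^0(t)+\Delta(t/n,V_t).
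$$

The subspace $V_t$ depends only on the $\xi$'s before time $t$. Outside $[t_1,t_2]$, the term $\Delta$ is zero.

We check that these values come from smooth paths. In the moving basis, $F^0(t)$ becomes

$$
\Psi=T(\tfrac{t+1}n)^{-1}F^0(t)\,T(\tfrac tn)=\operatorname{diag}(P,Q)+O(1/n).
$$

The subspace $V_t$ is the graph $\{(x_1,H_tx_1)\}$, where $H_{t_-}=0$ and

$$
H_{t+1}=(\Psi_{21}+\Psi_{22}H_t)(\Psi_{11}+\Psi_{12}H_t)^{-1}. \tag{11}
$$

For large $n$, the right side is a $\kappa$-contraction of the unit ball and maps $0$ to $O(1/n)$. Hence $H_t=O(1/n)$.

Up to $O(n\eta)$, the matrix $\Psi$ is a smooth function of $t/n$ and $1/n$. Insert $\tilde H(u)=\sum_{k=1}^mn^{-k}H^{(k)}(u)$ into (11) and expand in $1/n$. At order $k$, the equation prescribes $H^{(k)}-QH^{(k)}P^{-1}$ as a smooth function determined by the lower orders. It has a smooth solution because $\|Q\|\|P^{-1}\|\le\kappa_0$.

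The remaining defect is $O(n^{-m-1})$. By contraction,

$$
H_t=\tilde H(t/n)+O(n^{-m-1})\qquad(t_1\le t\le t_2).
$$

Thus $\Delta(t/n,V_t)$ is the grid value of a smooth function within $O(1/n)$ of $A^*-A$ in $C^m$, plus an error $O(n^{-m-1})$ confined to own groups. Interpolate this error and the $O(n\eta)$ perturbations by (5). This gives paths $A_n^0,A_n^1$ with properties 1 and 2.

*Step 3: the trajectory stays near $V_t$.* Run model (1) with the coefficients $A^1$. Write $g_t=g(t/n)$. By Lemma 2 and the boundedness of the normal density, outside an event of probability $O(e^{-\nu n})$ we have

$$
\max_t|\epsilon(t)|\le n,\qquad |X(t_1)|\ge e^{n(g(u_1)-2\nu)}. \tag{12}
$$

Assume (12). Let $(x_1,x_2)=T(t/n)^{-1}X(t)$ and $W_t=x_2-H_tx_1$. For $t_-\le t<t_1$, equation (11) gives

$$
W_{t+1}=(\Psi_{22}-H_{t+1}\Psi_{12})W_t+O(n),
$$

and the matrix in parentheses has norm at most $\kappa\rho(t/n)$. Lemma 1 gives $|X(t_-)|\le e^{ng(u_-)+o(n)}$. By (8) and the choice of $\nu$,

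$$
|W_{t_1}|\le\kappa^{t_1-t_-}e^{ng(u_1)+o(n)}+\sum_{t=t_-}^{t_1-1}e^{n(g(u_1)-g_t)+o(n)}\le e^{n(g(u_1)-10\nu)+o(n)}.
$$

For $t_1\le t\le t_2$, decompose $X(t)=S(t)+E(t)$. Here $S(t_1)\in V_{t_1}$ has the same first coordinate as $X(t_1)$, and $S(t+1)=F^0(t)S(t)$. Then $S(t)\in V_t$. Its first coordinate is multiplied at each step by $P+O(1/n)$, so

$$
|S(t)|\ge e^{n(g_t-2\nu)-o(n)}.
$$

Since $\Delta(t/n,V_t)$ annihilates $S(t)$, the remainder satisfies

$$
E(t+1)=\big(F^*(t/n)+O(1/n)\big)E(t)+J\epsilon(t),\qquad |E(t_1)|\le C|W_{t_1}|.
$$

Apply Lemma 1 to $F^*$, and use (8), (10) and $g\ge10\nu$ on $K$. This gives

$$
|E(t)|\le e^{n(g_t-9\nu)+o(n)}.
$$

Finally, $|\pi_iS(t)|\ge c|S(t)|$ and $\Delta X(t)=\Delta E(t)$. For large $n$ we conclude that

$$
|\Delta(t/n,V_t)X(t)|\le e^{-6\nu n}\min_i|\pi_iX(t)|\qquad(t_1\le t\le t_2). \tag{13}
$$

*Step 4: comparison of the laws.* Let the $\xi$'s be unconditioned, and let $\mathbb Q^0$ be the law of the data under $A^0$. Define a second process, with law $\mathbb Q^1$, by adding a drift $\mu(t)$ to the $A^0$ recursion. For $t_1\le t\le t_2$, we take $\mu(t)=\Delta(t/n,V_t)X(t)$ as long as all earlier $\xi$'s have norm at most $n$ and (13) has held up to and including time $t$. Otherwise $\mu(t)=0$.

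For $t_1\le t\le t_2$, conditionally on all earlier $\xi$'s and innovations, the new process satisfies

$$
Y(t)\sim N\Big(A(t/n)X(t)+\mu(t),\ \operatorname{diag}\big(1+\eta^2|\pi_iX(t)|^2\big)_{i\le d}\Big).
$$

Under $\mathbb Q^0$ the same formula holds with $\mu=0$, and it then depends only on the observed past. At all other times the two transition laws agree. The chain rule, convexity of the divergence and (13) give

$$
\operatorname{KL}(\mathbb Q^1\|\mathbb Q^0)\le\sum_{t=t_1}^{t_2}\mathbb E\sum_i\frac{\mu_i(t)^2}{2(1+\eta^2|\pi_iX(t)|^2)}\le\frac n2\,\eta^{-2}e^{-12\nu n}.
$$

When (12) holds and all $|\xi_i(t)|\le n$, Step 3 shows that the new process coincides with the one driven by $A^1$. The conditioning on the $\xi$'s removes probability at most $e^{-cn^2}$. Pinsker's inequality now proves property 3. □

### 4.3. Times at which the graph can be reported

Call $u\in(0,1)$ *clear* if $\rho(u)<1$ and $\int_v^u\log\rho<0$ for all $v<u$.

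Consider procedures that, for a given $u$, either report a graph or abstain. Such a procedure is *valid* if, for every $L$ and $\beta$, the probability of reporting a graph that is not $\beta$-correct at $u$ tends to zero uniformly over $\mathcal H(m,L,d)$.

**Corollary 1.** *Fix $d,p,m$, a path $A$ satisfying A1, and $u\in(0,1)$.*

*(a) Algorithm 1 at $t^*=\lceil nu\rceil$, with $s=d$, $N=\lceil\log^2n\rceil$, $M=\sqrt n$ and $\tau=(\log n)^{-1/4}$, is valid. If $u$ is clear, it reports with probability tending to one along every sequence of paths converging uniformly to $A$.*

*(b) Suppose that $g(u)>0$ and A2 holds at $u$. For every valid procedure, there are paths $A_n$ with $\|A_n-A\|_{C^m}\le e^{-\sqrt n/2}$ along which it abstains with probability tending to one.*

*(c) If $\rho=1$ at only finitely many times, then all but finitely many times are clear or have $g>0$.*

**Proof.** (a) With $\delta=1/n$, the bound (3) is $o(\tau)$, as is $\|A(t^*/n)-A(u)\|$, uniformly over each class. This gives validity.

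At a clear time, continuity and compactness give $c>0$ such that $\int_v^{u'}\log\rho\le-2c(u'-v)$ for all $u'$ near $u$ and all $v\le u'$. Lemma 1 with $\nu=c$ then bounds $\mathbb E|X(t)|^2$ by a constant on the window. Hence $\mathbb P(M(t^*)>\sqrt n)=O(N/n)$.

(b) Apply Theorem 3 with $\mathcal I=\{u\}$. Choose $B$ to have the edge $2\to1$ at $u$ exactly when $A$ does not. Both random paths lie in one class $\mathcal H(m,L,d)$. For small $\beta$, no graph is $\beta$-correct for both.

By validity and property 3, the probability of reporting under $A_n^0$ tends to zero. Choose a realization of $A_n^0$ for which this probability is at most its average.

(c) If $\rho(u)>1$, then $g(u)>0$. On an interval where $\rho<1$, the function $u\mapsto\int_0^u\log\rho$ strictly decreases. While it is above its minimum over the times preceding that interval, $g>0$. Once it is below that minimum, the time is clear. Equality occurs at most once in the interval. □

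### 4.4. Interpolation between two stable anchors

Consider a path of the kind used for simulation in [1], with $d=2$ and $p=1$:

$$
A(u)=(1-u)\begin{pmatrix}0.6&1\\0&0.6\end{pmatrix}+u\begin{pmatrix}0.6&0\\1&0.6\end{pmatrix},\qquad \rho(u)=0.6+\sqrt{u(1-u)} .
$$

Both anchors have spectral radius $0.6$. The path is unstable on $(0.2,0.8)$, with a maximum radius of $1.1$. A2 holds on $(0,1)$ because the entries are positive.

At $u=0.2,0.3,\dots,1$, the values of $\log\rho$ to four decimals are

$$
0,\ \ 0.0566,\ \ 0.0861,\ \ 0.0953,\ \ 0.0861,\ \ 0.0566,\ \ 0,\ \ -0.1054,\ \ -0.5108 .
$$

Since $\log\rho$ is concave, the trapezoidal rule gives the lower bound $\int_{0.2}^1\log\rho>0.001$. Thus the times in $(0,0.2)$ are clear, and $g>0$ throughout $(0.2,1)$. The graph is lost for the rest of the sample, although stability returns at $u=0.8$.

For example, take $\mathcal I=[0.25,0.95]$ and $B=0$ in Theorem 3. After the negligible perturbation, this feedback system is asymptotically indistinguishable from one whose two series have no edge between them on $\mathcal I$. There the limiting alternative is simply $A^*(u)=\rho(u)I_2$.

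## 5. Conclusion and future work

For Gaussian VAR models with $m$ bounded derivatives and bounded in-degree, the time-varying Granger graph survives growth of the series up to the order $n^m$, apart from logarithmic factors. In fixed dimension and under A1–A2, an explosive episode makes every graph locally compatible with the data. The loss lasts until the accumulated growth (7) has been undone, so stability of the coefficients at the time of interest does not justify reporting a graph.

The impossibility results concern smoothness classes. They do not apply if the path is known to belong to a parametric family, such as exactly piecewise linear paths. They also do not contradict the analysis of stock returns in [1], since returns need not be explosive when prices are.

Several questions remain. There is a logarithmic gap between Theorems 1 and 2, and we have not determined the best estimation rate below the threshold. Algorithm 1 searches over subsets, and it would be useful to know whether a convex method, such as a local polynomial group Lasso, tolerates the same amplitudes. Finally, when only some of the series take part in the leading mode, one would like to characterize the edges that remain recoverable.
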